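\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Cf}{\mathsf{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Sharp Thresholds for Quasi-Concavity in the Relay Position
for Gaussian Multicast Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cut-set (CS), decode-forward (DF), and quantize-forward (QF) rates are studied as functions of the relay position for real additive white Gaussian noise (AWGN) multicast relay channels with one source, one full-duplex relay, and path-loss exponent $\alpha\ge2$. Thakur and Kramer proved that the CS rate is quasi-concave when the source-relay correlation is fixed, and they left open the case of optimized correlation. The optimized CS rate is shown to be strictly quasi-concave if a fading parameter, which is one when there is no fading, does not exceed a threshold. This holds for any powers, dimension, and number of destinations. The threshold is at least $\alpha^2$, equals $4$ for $\alpha=2$, and is best possible for two or more destinations. The best threshold for one destination is also characterized. Moreover, the DF rate is strictly quasi-concave for all fading gains, and a sharp signal-to-noise ratio threshold is found for a standard QF expression without fading.
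\end{abstract}

\section{Introduction}

In a multicast relay channel (MRC), a relay helps a source to deliver a common message to $N$ destinations. We consider real AWGN MRCs with path-loss exponent $\alpha\ge2$ and ask when the cut-set (CS), decode-forward (DF), and quantize-forward (QF) rates are quasi-concave in the relay position. The positions that support a given rate then form a convex set. If the quasi-concavity is strict, a locally optimal position is the unique optimal one.

The rates go back to Cover and El Gamal~\cite{CEG}. Their dependence on the geometry has been examined for throughput~\cite{KGG,CSCK}, coverage~\cite{ABC}, and multicast at low signal-to-noise ratio (SNR)~\cite{TFM}. The closest work is that of Thakur and Kramer~\cite{TK}. They proved that the DF rate is quasi-concave in the relay position, and that the CS rate is quasi-concave for a \emph{fixed} source-relay correlation coefficient $\rho$ \cite[Theorems~4 and~5]{TK}. However, the CS bound on capacity requires maximizing over $\rho$, and they left the quasi-concavity of this maximum open \cite[Section~IV-A]{TK}. Later work has tightened the CS bound (e.g.,~\cite{EGN}), but we know of none that answers this question.

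We show that the answer is yes without fading and no with arbitrary fading, and we find the threshold. It is stated for a parameter $\Gamma$ that compares the weakest source-destination SNR with the SNR that the relay would have at the farthest destination. Without fading we have $\Gamma=1$. The results for nodes in $\R^m$ are as follows.
\begin{itemize}
\item The optimized CS rate is strictly quasi-concave if $\Gamma\le K_m(\alpha)$, where $K_m(\alpha)\ge\alpha^2$ is the value of an explicit minimization in four variables (Theorem~\ref{thm:CS}). We have $K_m(2)=4$ and $K_1(\alpha)=2^\alpha(\alpha-1)$. No larger constant works for any placement of $N\ge2$ destinations (Theorem~\ref{thm:sharp}).
\item For $N=1$, the optimized CS rate is quasi-concave for all powers if and only if $\Gamma\le K_m^*(\alpha)$, where $K_m^*(\alpha)$ is the value of a similar minimization (Theorem~\ref{thm:one}).
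\item For all fading gains, the optimized CS rate is strictly quasi-concave on an explicit ball around the source (Theorem~\ref{thm:CS}), and the DF rate is strictly quasi-concave on $\R^m$ (Theorem~\ref{thm:DF}).
\item Without fading, the QF expression of~\cite{TK} is strictly quasi-concave if all source-destination SNRs are at least $1/(K_m(\alpha)-1)$, and this constant is best possible (Theorem~\ref{thm:QF}).
\end{itemize}

The proofs reduce the CS and QF rates to a product of two powers of distances, each with an offset. Without offsets, the level curves of this product are Cassini ovals, see~\cite{MPT} for recent work on their convexity. With equal offsets, $m=1$, and $\alpha=2$, one meets the classical fact that the likelihood of two Cauchy samples is bimodal when they are more than twice the scale parameter apart. We need arbitrary offsets, exponents, and dimensions.

Section~\ref{sec:model} defines the channel and the rates. Section~\ref{sec:level} eliminates $\rho$ from the superlevel sets. Section~\ref{sec:pos} proves the theorems, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} summarizes. The Appendix treats the products of distances and evaluates the thresholds.

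\section{Model and Information Rates}\label{sec:model}

\subsection{Model}

We use the model of~\cite{TK}. The source $s$ and the full-duplex relay $r$ send real symbols $X_s$ and $X_r$ with average powers at most $P_s>0$ and $P_r>0$. The relay and the destinations $j=1,\ldots,N$, $N\ge1$, observe
\begin{align*}
Y_r=a_{s,r}X_s+Z_r,\qquad Y_j=a_{s,j}X_s+a_{r,j}X_r+Z_j
\end{align*}
where the noise variables are independent and standard Gaussian. The nodes are at $\bs,\br,\bt_1,\ldots,\bt_N\in\R^m$, where $\bt_j\ne\bs$ and only $\br$ varies. If $D_{u,v}$ is the Euclidean distance between nodes $u$ and $v$, then
\begin{align}
\SNR_{u,v}=a_{u,v}^2P_u=\frac{\xi_{u,v}P_u}{D_{u,v}^{\alpha}}
\end{align}
where $\alpha\ge2$ and the fading gains $\xi_{u,v}$ are positive constants. \emph{Without fading} means that all $\xi_{u,v}$ are one. We write
\begin{align}
A_j=\SNR_{s,j},\qquad A=\min_j A_j,\qquad
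x=\frac{D_{s,r}^\alpha}{\xi_{s,r}P_s},\qquad
z_j=\frac{D_{r,j}^\alpha}{\xi_{r,j}P_r}.
\end{align}
The $A_j$ are constants, and the inverse SNRs $x$ and $z_j$ are strictly convex functions of $\br$.

A function $f$ on a convex set is \emph{quasi-concave} if $f(\br)\ge\min(f(\br_0),f(\br_1))$ whenever $\br_0\neq\br_1$ and $\br$ is in the open segment between them. It is \emph{strictly} quasi-concave if this inequality is always strict. It is (strictly) quasi-convex if $-f$ is (strictly) quasi-concave. Pointwise limits preserve quasi-concavity.

\subsection{Information Rates}

Let $\Cf(T)=\frac12\log(1+T)$. For $\theta\in\{0,A\}$, define
\begin{align}
f_j(\rho,\br)&=A_j+\SNR_{r,j}+2\rho\sqrt{A_j\SNR_{r,j}}\\
\gamma_\theta(\br)&=\sup_{0\le\rho<1}\min\Big(\min_j f_j(\rho,\br),\,(1-\rho^2)(\theta+\SNR_{s,r})\Big).\label{eq:gamma}
\end{align}
A term in \eqref{eq:gamma} is $+\infty$ if it involves a link of length zero. The function $\gamma_\theta$ is finite because $\bt_j\ne\bs$, and the choice $\rho=0$ shows that $\gamma_\theta>\theta$. The rates of \cite[Section~II-C]{TK} are as follows.
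\begin{itemize}
\item CS Rate: $R_{CS}(\br)=\Cf(\gamma_A(\br))$.
\item DF Rate: $R_{DF}(\br)=\Cf(\gamma_0(\br))$.
\item QF Rate: $\widetilde R_{QF}(\br)=\min_j\Cf(h_j(\br))$ where
\begin{align}
h_j(\br)=A_j+\frac{\SNR_{r,j}\SNR_{s,r}}{A_j+\SNR_{r,j}+\SNR_{s,r}+1}
=A_j+\frac{1}{x+z_j+(1+A_j)xz_j}.\label{eq:h}
\end{align}
\end{itemize}
The capacity lies between $R_{DF}$ and $R_{CS}$. In \eqref{eq:h} the quantization noise is optimized for each destination separately, so $\widetilde R_{QF}$ is the smallest of $N$ single-destination QF rates. Since $\Cf$ is strictly increasing, it suffices to study $\gamma_\theta$ and the $h_j$.

\section{Superlevel Sets in the Inverse SNRs}\label{sec:level}

The DF result of~\cite{TK} rests on joint quasi-concavity in $(\rho^2,\br)$. Numerical results mentioned there suggest that the CS rate lacks this property. In fact, it lacks it for every network. Since $f_j>A$, the minimum in \eqref{eq:gamma} with $\theta=A$ is at least $A/2$ exactly when
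\begin{align*}
\rho^2\le 1-\frac{A}{2(A+\SNR_{s,r})}.
\end{align*}
Along a ray from $\bs$, the right-hand side is bounded and strictly decreasing, and hence not concave. This superlevel set is therefore not convex in $(\rho^2,\br)$.

We instead eliminate $\rho$. For a level $T>\theta$, let $x_T=1/(T-\theta)$. For each $j$ with $A_j<T$, define
\begin{align}
W_j(x)=\left(\frac{\sqrt{T\big(1-(A_j-\theta)x\big)}+\sqrt{A_j\big(1-(T-\theta)x\big)}}{T-A_j}\right)^2,\qquad 0\le x\le x_T.\label{eq:W}
\end{align}
Since $\theta\le A_j<T$, this function is positive and non-increasing, and it is smooth for $x<x_T$. It is also concave: expanding the square gives an affine function plus a positive multiple of the geometric mean of two non-negative affine functions.

\begin{Lemma}\label{lem:level}
Let $T>\theta$. We have $\gamma_\theta(\br)\ge T$ if and only if
\begin{align}
x\le x_T\qquad\text{and}\qquad z_j(1+\theta x)\le W_j(x)\ \text{ for all $j$ with $A_j<T$}.\label{eq:level}
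\end{align}
We have $\gamma_\theta(\br)>T$ if and only if all inequalities in \eqref{eq:level} hold strictly. Furthermore, $\gamma_\theta$ is continuous and attains its maximum on $\R^m$.
\end{Lemma}
\begin{IEEEproof}
Suppose $x>0$. The supremum in \eqref{eq:gamma} is then attained. The last term in \eqref{eq:gamma} is at least $T$ if and only if $x\le x_T$ and $\rho\le\rho_T$, where
\begin{align*}
\rho_T=\sqrt{\frac{1-(T-\theta)x}{1+\theta x}}.
\end{align*}
It exceeds $T$ if and only if $x<x_T$ and $\rho<\rho_T$. The $f_j$ are continuous and non-decreasing in $\rho$. Thus $\gamma_\theta\ge T$ if and only if $x\le x_T$ and $f_j(\rho_T,\br)\ge T$ for all $j$, and the same equivalence holds with strict inequalities. Both equivalences also hold for $x=0$, where $\rho_T=1$ and $\gamma_\theta=\min_jf_j(1,\br)$.

If $A_j\ge T$, then $f_j>T$ always. If $A_j<T$, write $f_j=(z_j^{-1/2}+\rho\sqrt{A_j})^2+(1-\rho^2)A_j$. Solving for $z_j$ shows that $f_j\ge T$ is equivalent to
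\begin{align*}
\sqrt{z_j}\le\frac{\sqrt{T-(1-\rho^2)A_j}+\rho\sqrt{A_j}}{T-A_j}
\end{align*}
and likewise for strict inequalities. Substituting $\rho=\rho_T$ gives \eqref{eq:level}.

The sets \eqref{eq:level} are compact, so $\gamma_\theta$ is upper semicontinuous and attains its maximum. It is lower semicontinuous because \eqref{eq:gamma} is a supremum of continuous functions of $\br$.
\end{IEEEproof}

We next replace $W_j$ by its tangents. Consider the functions
\begin{align}
H_{j,b}(\br)=z_j(1+\theta x)+bx,\qquad b\ge0.\label{eq:H}
\end{align}

\begin{Lemma}\label{lem:tangent}
If $H_{j,b}$ is strictly quasi-convex on a convex set $\set{C}$ for all $j$ and all $b\ge0$, then $\gamma_\theta$ is strictly quasi-concave on $\set{C}$.
\end{Lemma}
\begin{IEEEproof}
Let $\br^*$ be in the open segment between distinct points $\br_0,\br_1\in\set{C}$, and let $T=\min(\gamma_\theta(\br_0),\gamma_\theta(\br_1))>\theta$. Then \eqref{eq:level} holds at $\br_0$ and $\br_1$, and the strict convexity of $x$ gives $x^*:=x(\br^*)<x_T$.

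Fix $j$ with $A_j<T$ and set $b=-W_j'(x^*)\ge0$. The concave function $W_j(x)+bx$ is maximized at $x^*$, so
\begin{align*}
H_{j,b}(\br_i)\le W_j(x(\br_i))+b\,x(\br_i)\le W_j(x^*)+bx^*,\qquad i=0,1.
\end{align*}
Strict quasi-convexity gives $H_{j,b}(\br^*)<W_j(x^*)+bx^*$. Thus all inequalities in \eqref{eq:level} hold strictly at $\br^*$, and $\gamma_\theta(\br^*)>T$.
\end{IEEEproof}

\section{Quasi-Concavity in Relay Position}\label{sec:pos}

We first define the thresholds. Let $\set{Y}_m$ be the set of $\by=(y_1,y_2,\tau_1,\tau_2)$ with $y_1>1$, $y_2\ge1$, and $\tau_1,\tau_2\ge0$, where we require $\tau_1=\tau_2=0$ if $m=1$. Consider the functions
\begin{align}
J(\by)&=\frac{1}{y_1-1}\left[\frac{(y_1+y_2)^2+(y_1\tau_1-y_2\tau_2)^2}{y_2^2(1+\tau_2^2)}\right]^{\alpha/2}\label{eq:J}\\
E(\by)&=y_1(\alpha-1+\tau_1^2)+y_2(\alpha-1+\tau_2^2)-2\alpha\\
E^*(\by)&=E(\by)+\frac{\alpha}{2}(y_2-1)^2
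\end{align}
and define
\begin{align}
K_m(\alpha)&=\inf\{J(\by):\by\in\set{Y}_m,\ E(\by)\le0\}\label{eq:K}\\
K^*_m(\alpha)&=\inf\{J(\by):\by\in\set{Y}_m,\ E^*(\by)\le0\}.\label{eq:Kstar}
\end{align}
We have $K_m(\alpha)\le K_m^*(\alpha)<\infty$, and each constant is the same for all $m\ge2$. Lemma~\ref{lem:K} in Appendix~\ref{app:K} shows that
\begin{align}
\alpha^2\le K_m(\alpha)\le K_1(\alpha)=2^\alpha(\alpha-1).\label{eq:Kbounds}
\end{align}
In particular, $K_m(2)=4$ for all $m$. The thresholds arise from the product
\begin{align}
F(\br)=\big(\|\br-\bs\|^\alpha+p\big)\big(\|\br-\bt\|^\alpha+q\big),\qquad p>0,\ q\ge0,\ \bs\ne\bt\label{eq:F}
\end{align}
which is analyzed in Lemmas~\ref{lem:type} and~\ref{lem:F} in Appendix~\ref{app:F}.

\subsection{CS Rate}

Define the fading parameter
\begin{align}
\Gamma=\frac{A\,\max_jD_{s,j}^\alpha}{\xi_{s,r}P_s}.
\end{align}
It depends neither on the powers nor on the relay-destination gains.

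\begin{Theorem}\label{thm:CS}
If $\Gamma\le K_m(\alpha)$, then $R_{CS}(\br)$ is strictly quasi-concave on $\R^m$. For every $\Gamma$, it is strictly quasi-concave on the ball
\begin{align}
\Big\{\br:\ \SNR_{s,r}\ge\frac{2}{\alpha-1}A\Big\}.\label{eq:ball}
\end{align}
\end{Theorem}
\begin{IEEEproof}
For $\theta=A$, the functions \eqref{eq:H} factor after adding a constant:
\begin{align}
H_{j,b}+\frac bA=(1+Ax)\Big(z_j+\frac bA\Big)=\frac{F}{p\,\xi_{r,j}P_r}\label{eq:factor}
\end{align}
where $F$ has the parameters
\begin{align}
\bt=\bt_j,\qquad p=\frac{\xi_{s,r}P_s}{A},\qquad q=\frac{b\,\xi_{r,j}P_r}{A}.\label{eq:pq}
\end{align}
We have $D_{s,j}^\alpha/p\le\Gamma$ for all $j$, and \eqref{eq:ball} is the set where $\|\br-\bs\|^\alpha\le(\alpha-1)p/2$. Lemma~\ref{lem:F} holds for all $q\ge0$, so both claims follow from Lemma~\ref{lem:tangent}.
\end{IEEEproof}

\begin{Corollary}\label{cor:CS}
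Suppose that a destination $j$ farthest from the source has $\xi_{s,j}\le\alpha^2\xi_{s,r}$, as is the case without fading. Then $R_{CS}(\br)$ is strictly quasi-concave on $\R^m$. It has exactly one local maximizer, and this maximizer is global.
\end{Corollary}
\begin{IEEEproof}
Since $A\le A_j$, we have $\Gamma\le\xi_{s,j}/\xi_{s,r}\le\alpha^2\le K_m(\alpha)$, so Theorem~\ref{thm:CS} applies. A global maximizer exists by Lemma~\ref{lem:level}. No other point $\br$ is a local maximizer, because the rate exceeds $R_{CS}(\br)$ on the open segment from $\br$ to that maximizer.
\end{IEEEproof}

The next theorem shows that $K_m(\alpha)$ cannot be increased, wherever the destinations are.

\begin{Theorem}\label{thm:sharp}
Fix $N\ge2$, the positions of the source and destinations, the powers, and a number $\Gamma_0>K_m(\alpha)$. There are fading gains with $\Gamma=\Gamma_0$ for which $R_{CS}(\br)$ is not quasi-concave.
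\end{Theorem}
\begin{IEEEproof}
Let destination $1$ be farthest from the source, and set $\bt=\bt_1$ and $p=D_{s,1}^\alpha/\Gamma_0$. By Lemma~\ref{lem:F}, there is a $q>0$ for which $F$ is not quasi-convex. Hence there are points $\br_0,\br_1$, a point $\br^*$ between them, and a number $c$ with
\begin{align*}
pq\le\max(F(\br_0),F(\br_1))<c<F(\br^*).
\end{align*}
Let $c'=c/p-q>0$ and $\beta=q/c'$. For a small $\epsilon>0$, choose the gains so that
\begin{align*}
\xi_{s,r}P_s=p,\qquad A_1=1+\beta,\qquad A_2=\cdots=A_N=1,\qquad \xi_{r,1}P_r=\frac{\epsilon^2c'}{4A_1}.
\end{align*}
Then $A=1$, $\Gamma=\Gamma_0$, and
\begin{align}
\frac{F-c}{p}=D_{r,1}^\alpha(1+x)-c'(1-\beta x).\label{eq:Fc}
\end{align}
At the level $T=A_1+\epsilon$ we have $x_T=1/(\beta+\epsilon)$, and the condition for $j=1$ in \eqref{eq:level} is
\begin{align}
D_{r,1}^\alpha(1+x)\le\frac{c'}{4A_1}\Big(\sqrt{T(1-\beta x)}+\sqrt{A_1(1-(\beta+\epsilon)x)}\Big)^2.\label{eq:eps}
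\end{align}
At any point with $\beta x<1$, we have $x<x_T$ for small $\epsilon$, and the right-hand side of \eqref{eq:eps} tends to $c'(1-\beta x)$ as $\epsilon\to0$.

At $\br_0$ and $\br_1$, the expression \eqref{eq:Fc} is negative. Thus $\beta x<1$, and both $x\le x_T$ and \eqref{eq:eps} hold for small $\epsilon$. At $\br^*$, the expression \eqref{eq:Fc} is positive. Thus either $\beta x\ge1$, so that $x>x_T$, or \eqref{eq:eps} fails for small $\epsilon$. Fix such an $\epsilon$, and choose $\xi_{r,2},\ldots,\xi_{r,N}$ so large that the remaining conditions in \eqref{eq:level} hold at $\br_0$ and $\br_1$. Lemma~\ref{lem:level} gives $\gamma_A(\br^*)<T\le\min(\gamma_A(\br_0),\gamma_A(\br_1))$.
\end{IEEEproof}

\subsection{CS Rate for One Destination}

The proof of Theorem~\ref{thm:sharp} uses a second, weaker destination to make $W_1$ almost affine with a prescribed slope. For $N=1$ the curvature of $W_1$ must be kept, and it produces the extra term in $E^*$. Note that now $\Gamma=\xi_{s,1}/\xi_{s,r}$.

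Fix $T>A$, drop the index $j$, and consider the functions
\begin{align*}
G(\br)=z(1+Ax)-W(x),\qquad \sigma=\sqrt{A\big(1-(T-A)x\big)}.
\end{align*}
Dots denote derivatives with respect to $\br$ in the direction of a unit vector $\be$. The \emph{type} of a pair $(\br,\be)$ is defined in Appendix~\ref{app:F}.

\begin{Lemma}\label{lem:one}
Let $N=1$, and suppose that $x<x_T$ and $G=0$ at $\br^*$. Let $b=-W'(x(\br^*))$, and let $F$ have the parameters \eqref{eq:pq}. Then at $\br^*$ we have
\begin{align}
1+q/D_{r,1}^\alpha=\sqrt T/\sigma.\label{eq:y2}
\end{align}
If $(\br^*,\be)$ has type $\by$ for $F$, then $\dot G(\br^*)=0$ and $\ddot G(\br^*)$ is a positive multiple of $E^*(\by)$.
\end{Lemma}
\begin{IEEEproof}
We have $T-\sigma^2=(T-A)(1+Ax)$ and
\begin{align*}
W=\frac{(\sqrt T+\sigma)^2}{(T-A)^2},\qquad
W'=-\frac{A(\sqrt T+\sigma)}{(T-A)\sigma},\qquad
W''=-\frac{A^2\sqrt T}{2\sigma^3}.
\end{align*}
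From here on, all quantities are evaluated at $\br^*$. The equation $G=0$ gives
\begin{align*}
z=\frac{\sqrt T+\sigma}{(T-A)(\sqrt T-\sigma)}.
\end{align*}
Hence $q/D_{r,1}^\alpha=b/(Az)=(\sqrt T-\sigma)/\sigma$, which is \eqref{eq:y2}.

Now suppose $(\br^*,\be)$ has type $\by$, so that $y_2=\sqrt T/\sigma$. Since $G=H_b-bx-W(x)$ and $b+W'=0$, we have $\dot G=\dot H_b=0$ and $\ddot G=\ddot H_b-W''\dot x^2$. The value of \eqref{eq:factor} is $Wy_2$. Lemma~\ref{lem:type}, Part~2, thus gives a $\mu>0$ with
\begin{align*}
\ddot H_b=\alpha\mu^2Wy_2E(\by),\qquad A\dot x=\alpha\mu(1+Ax).
\end{align*}
Using $(1+Ax)^2=(\sqrt T-\sigma)^2W$, we obtain $-W''\dot x^2=\frac12\alpha^2\mu^2Wy_2(y_2-1)^2$. Therefore $\ddot G=\alpha\mu^2Wy_2E^*(\by)$.
\end{IEEEproof}

\begin{Theorem}\label{thm:one}
Let $N=1$, and fix the fading gains and the positions of the source and destination. Then $R_{CS}(\br)$ is quasi-concave on $\R^m$ for all $P_s,P_r>0$ if and only if $\xi_{s,1}/\xi_{s,r}\le K_m^*(\alpha)$.
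\end{Theorem}
\begin{IEEEproof}
Suppose $\gamma_A$ is not quasi-concave. By continuity, its minimum $T$ over some segment is attained at an interior point $\br^*$. Lemma~\ref{lem:level} gives $x\le x_T$ and $G\le0$ on the segment. Strict convexity gives $x(\br^*)<x_T$, and then $\gamma_A(\br^*)=T$ forces $G(\br^*)=0$.

Choose $b$ and $F$ as in Lemma~\ref{lem:one}. Both $G$ and $W(x)+bx$ are maximized over the segment at $\br^*$. The same is then true for their sum $H_b$, and for $F$ by \eqref{eq:factor}. By Lemma~\ref{lem:type}, Parts~1 and~2, there is a direction $\be$ along the segment such that $(\br^*,\be)$ has a type $\by$ with $J(\by)\le\Gamma$. Since $\ddot G(\br^*)\le0$, Lemma~\ref{lem:one} gives $E^*(\by)\le0$, and hence $\Gamma\ge K_m^*(\alpha)$.

This proves quasi-concavity for $\Gamma<K_m^*(\alpha)$. If $\Gamma=K_m^*(\alpha)$, replace $\xi_{s,r}$ by $\lambda\xi_{s,r}$ with $\lambda>1$. This lowers $\Gamma$ and multiplies $\gamma_A(\br)$ by a factor in $[1,\lambda]$. Now let $\lambda\to1$.

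Conversely, suppose $\Gamma>K_m^*(\alpha)$. Lemma~\ref{lem:strict} gives a $\by\in\set{Y}_m$ with
\begin{align}
y_2>1,\qquad E^*(\by)<0,\qquad J(\by)=\Gamma.\label{eq:bad}
\end{align}
Fix any $P_s$ and let $p=\xi_{s,r}P_s/A$, so that $D_{s,1}^\alpha/p=\Gamma$. Lemma~\ref{lem:type}, Part~3, gives an offset $q$ and a pair $(\br^*,\be)$ of type $\by$. With $x^*=x(\br^*)$, choose
\begin{align*}
T=\frac{Ay_2^2(1+Ax^*)}{1+Ay_2^2x^*}.
\end{align*}
Then $T>A$ and $1-(T-A)x^*=(1+Ax^*)/(1+Ay_2^2x^*)$. Thus $x^*<x_T$, and $\sqrt T/\sigma=y_2$ at $\br^*$. Since $\br^*\ne\bt_1$ and $W$ does not depend on $P_r$, we can choose $P_r$ so that $G(\br^*)=0$. By \eqref{eq:y2}, the offset in Lemma~\ref{lem:one} is then $(y_2-1)\|\br^*-\bt_1\|^\alpha=q$. That lemma gives $\dot G(\br^*)=0$ and $\ddot G(\br^*)<0$. Lemma~\ref{lem:level} now shows that $\gamma_A(\br^*)=T<\gamma_A(\br^*\pm\delta\be)$ for all small $\delta>0$.
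\end{IEEEproof}

\begin{Corollary}\label{cor:ball}
The constant $2/(\alpha-1)$ in \eqref{eq:ball} cannot be replaced by a smaller one, even for $N=1$.
\end{Corollary}
\begin{IEEEproof}
Let $0<c<2/(\alpha-1)$. Choose $\tau_1=\tau_2=0$ and $c<y_1-1<2/(\alpha-1)$. Then $E^*(\by)<0$ for $y_2>1$ close to $1$. Choose gains with $\Gamma=J(\by)$, so that \eqref{eq:bad} holds. The construction above gives a strict local minimum of $R_{CS}$ along a line at a point where $\SNR_{s,r}/A=y_1-1>c$.
\end{IEEEproof}

\subsection{DF Rate}

For DF the product term in \eqref{eq:H} is absent, so there is no threshold. We obtain a strict version of the quasi-concavity in $\br$ proved in \cite[Theorem~5]{TK}.

\begin{Theorem}\label{thm:DF}
For all fading gains, $R_{DF}(\br)$ is strictly quasi-concave on $\R^m$ and has a unique maximizer.
\end{Theorem}
\begin{IEEEproof}
For $\theta=0$, the functions $H_{j,b}=z_j+bx$ are strictly convex. Apply Lemma~\ref{lem:tangent}, and argue as for Corollary~\ref{cor:CS}.
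\end{IEEEproof}

\subsection{QF Rate}

\begin{Theorem}\label{thm:QF}
$\widetilde R_{QF}(\br)$ is strictly quasi-concave on $\R^m$ if
\begin{align}
(1+A_j)D_{s,j}^\alpha\le K_m(\alpha)\max(\xi_{s,r}P_s,\ \xi_{r,j}P_r)\qquad\text{for all }j.\label{eq:QF}
\end{align}
Without fading, this holds for all $P_r$ if $A\ge1/(K_m(\alpha)-1)$. Conversely, if $N=1$, there is no fading, and $A<1/(K_m(\alpha)-1)$, then $\widetilde R_{QF}(\br)$ is not quasi-concave for some $P_r$.
\end{Theorem}
\begin{IEEEproof}
From \eqref{eq:h} we have
\begin{align*}
1+\frac{1+A_j}{h_j-A_j}=\big(1+(1+A_j)x\big)\big(1+(1+A_j)z_j\big)=\frac{F}{pq}
\end{align*}
where $\bt=\bt_j$, $p=\xi_{s,r}P_s/(1+A_j)$, and $q=\xi_{r,j}P_r/(1+A_j)$. Thus $h_j$ is a strictly decreasing function of $F$. Under \eqref{eq:QF}, Lemma~\ref{lem:F} shows that $F$ is strictly quasi-convex, after exchanging its two factors if $q>p$. The first claim follows because a minimum of finitely many strictly quasi-concave functions is strictly quasi-concave.

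Without fading we have $D_{s,j}^\alpha/p=1+1/A_j$, which gives the second claim. For the converse we have $D_{s,1}^\alpha/p>K_m(\alpha)$. Take $q$ from the last statement of Lemma~\ref{lem:F} and set $P_r=(1+A)q$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{One Dimension}

Let $N=1$, $\alpha=2$, $\bs=0$, and $\bt_1=1$. Without fading, Corollary~\ref{cor:CS} shows that the optimized CS rate is strictly quasi-concave. This accounts for the coherent CS curve in \cite[Figure~3]{TK}, which the theorems there do not cover. The QF rate without fading is quasi-concave for all $P_r$ if and only if $\SNR_{s,1}\ge1/3$.

With fading, Theorem~\ref{thm:one} and Lemma~\ref{lem:K} show that the CS rate is quasi-concave for all powers if and only if
\begin{align*}
\frac{\xi_{s,1}}{\xi_{s,r}}\le\frac{107+51\sqrt{17}}{64}\approx4.957.
\end{align*}
For a failure that can be checked by hand, take $\xi_{s,1}=25$, $\xi_{s,r}=\xi_{r,1}=1$, $P_s=1$, and $P_r=0.01$. Then $\gamma_A(0)=26.01$ and $\gamma_A(1)=26$, while
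\begin{align*}
\gamma_A(1/2)=\max_{\rho}\min\big(25.04+2\rho,\ 29(1-\rho^2)\big)<25.8.
\end{align*}
The bound follows from the first term for $\rho\le1/3$ and from the second for $\rho\ge1/3$. The CS rate thus has a local maximum on each side of the midpoint.

\subsection{Two Dimensions}

Corollary~\ref{cor:CS} covers every planar network without fading, including the five-destination network of \cite[Section~V-B]{TK}. With fading, the dimension can matter. For $\alpha=4$, the point $\by=(5/4,1,2/5,1)$ has $E(\by)=-1/20$ and $J(\by)=7225/256$. Together with Lemma~\ref{lem:K}, this gives
\begin{align*}
19.1<K_2(4)<28.3<48=K_1(4).
\end{align*}
For $\alpha=2$, in contrast, the multicast threshold is $4$ (about $6$~dB) in every dimension.

\section{Conclusions}\label{sec:concl}

For AWGN MRCs with $\alpha\ge2$, the CS rate with optimized correlation is strictly quasi-concave in the relay position whenever $\Gamma\le K_m(\alpha)$, and in particular without fading (Theorem~\ref{thm:CS}). This is the best condition in terms of $\Gamma$ for $N\ge2$ (Theorem~\ref{thm:sharp}), although an individual network with larger $\Gamma$ may still have a quasi-concave rate. For $N=1$, the threshold for quasi-concavity at all powers is $K_m^*(\alpha)$ (Theorem~\ref{thm:one}). Closed forms were found for $K_m(2)$, $K_1(\alpha)$, and $K_1^*(2)$. In the other cases we have the formulas \eqref{eq:K}--\eqref{eq:Kstar} and the bounds of Lemma~\ref{lem:K}, but no closed form.

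\appendix

\subsection{Products of Distances}\label{app:F}

Write the function \eqref{eq:F} as $F=F_1F_2$, where $F_1$ is the first factor, and let $d=\|\bs-\bt\|$. For a point $\br\notin\{\bs,\bt\}$ and a unit vector $\be$, define
\begin{align*}
u_1&=\|\br-\bs\|, & a_1&=\langle\br-\bs,\be\rangle, & y_1&=1+p/u_1^\alpha,\\
u_2&=\|\br-\bt\|, & a_2&=\langle\bt-\br,\be\rangle, & y_2&=1+q/u_2^\alpha.
\end{align*}
If $\dot F(\br)=0$ and $a_1,a_2>0$, then we set $\tau_i=\sqrt{u_i^2-a_i^2}/a_i$ and say that $(\br,\be)$ has \emph{type} $\by=(y_1,y_2,\tau_1,\tau_2)$. Every type belongs to $\set{Y}_m$.

\begin{Lemma}\label{lem:type}
The following statements hold.
\begin{enumerate}
\item If the restriction of $F$ to a line has a local maximum at $\br$, then $(\br,\be)$ has a type for one of the two directions $\be$ of the line.
\item If $(\br,\be)$ has type $\by$, then $d^\alpha/p\ge J(\by)$, and there is a $\mu>0$ such that at $\br$ we have
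\begin{align*}
\dot F_1/F_1=\alpha\mu,\qquad \ddot F/F=\alpha\mu^2E(\by).
\end{align*}
\item Let $\bs$, $\bt$, $p$, and $\by\in\set{Y}_m$ satisfy $d^\alpha/p=J(\by)$. Then there is a $q\ge0$ for which some pair $(\br,\be)$ has type $\by$. We have $q>0$ if $y_2>1$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
For $\br\notin\{\bs,\bt\}$, differentiating $\frac1\alpha\ln F$ twice gives
\begin{align}
\frac{\dot F}{\alpha F}&=\frac{a_1}{y_1u_1^2}-\frac{a_2}{y_2u_2^2}\label{eq:d1}\\
\frac1\alpha\bigg(\frac{\ddot F}{F}-\frac{\dot F^2}{F^2}\bigg)&=\sum_{i=1}^2\left[\frac{u_i^2+(\alpha-2)a_i^2}{y_iu_i^4}-\frac{\alpha a_i^2}{y_i^2u_i^4}\right]\label{eq:d2}
\end{align}
where the first term in \eqref{eq:d1} is $\dot F_1/(\alpha F_1)$.

1) Suppose $\br\in\{\bs,\bt\}$. One factor of $F$ increases strictly in both directions from $\br$. The other is convex and positive at $\br$, so it is non-decreasing in at least one direction. This contradicts the local maximum. Hence $\br\notin\{\bs,\bt\}$ and $\dot F=0$. By \eqref{eq:d1}, either $a_1=a_2=0$ or $a_1a_2>0$. In the first case \eqref{eq:d2} gives $\ddot F>0$, which is impossible. Reversing $\be$ if necessary, we have $a_1,a_2>0$.

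2) Let $\mu>0$ be the common value of the $a_i/(y_iu_i^2)$. Since $u_i^2=a_i^2(1+\tau_i^2)$, the $i$th summand in \eqref{eq:d2} is $\mu^2[y_i(\alpha-1+\tau_i^2)-\alpha]$. This proves the two identities.

Next, the components of $\bs-\br$ and $\bt-\br$ orthogonal to $\be$ have lengths $a_1\tau_1$ and $a_2\tau_2$. Therefore
\begin{align}
d^2\ge(a_1+a_2)^2+(a_1\tau_1-a_2\tau_2)^2.\label{eq:dist}
\end{align}
Consider the complex numbers $\zeta_1=y_1(1+\mathrm{i}\tau_1)$ and $\zeta_2=y_2(1-\mathrm{i}\tau_2)$. From $\mu a_iy_i(1+\tau_i^2)=1$ we obtain
\begin{align*}
a_1(1-\mathrm{i}\tau_1)=\frac{1}{\mu\zeta_1},\qquad a_2(1+\mathrm{i}\tau_2)=\frac{1}{\mu\zeta_2},\qquad u_1=\frac{1}{\mu|\zeta_1|}.
\end{align*}
Thus \eqref{eq:dist} says that $\mu d\ge|1/\zeta_1+1/\zeta_2|$, or $d/u_1\ge|\zeta_1+\zeta_2|/|\zeta_2|$. Raising this to the power $\alpha$ and multiplying by $u_1^\alpha/p=1/(y_1-1)$ gives $d^\alpha/p\ge J(\by)$.

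3) Let $a_i=1/(y_i(1+\tau_i^2))$, and consider the planar configuration
\begin{align*}
\br=(0,0),\qquad \be=(1,0),\qquad \bs'=a_1(-1,\tau_1),\qquad \bt'=a_2(1,\tau_2)
\end{align*}
with offsets $p'=(y_1-1)\|\bs'\|^\alpha$ and $q'=(y_2-1)\|\bt'\|^\alpha$. It lies on a line if $m=1$. Both fractions on the right of \eqref{eq:d1} equal one, so $(\br,\be)$ has type $\by$. Equality holds in \eqref{eq:dist}, so $\|\bs'-\bt'\|^\alpha/p'=J(\by)=d^\alpha/p$. Now apply a similarity that maps $(\bs',\bt')$ to $(\bs,\bt)$, and multiply both offsets by the $\alpha$th power of its scale factor. This preserves the type and maps $p'$ to $p$.
\end{IEEEproof}

\begin{Lemma}\label{lem:strict}
If $\Gamma_0>K_m(\alpha)$, then there is a $\by\in\set{Y}_m$ with $y_2>1$, $E(\by)<0$, and $J(\by)=\Gamma_0$. The same holds with $K_m^*$ and $E^*$ in place of $K_m$ and $E$.
\end{Lemma}
\begin{IEEEproof}
Start with a feasible $\by$ with $J(\by)<\Gamma_0$. Both $E$ and $E^*$ are strictly increasing in $y_1$. A small decrease of $y_1$ followed by a sufficiently small increase of $y_2$ thus makes the constraint strict and $y_2>1$, while keeping $J<\Gamma_0$. Now decrease $y_1$ toward $1$. The constraint stays strict and $J\to\infty$, so $J$ takes the value $\Gamma_0$.
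\end{IEEEproof}

\begin{Lemma}\label{lem:F}
For all $q\ge0$, the function $F$ is strictly quasi-convex on the ball $\|\br-\bs\|^\alpha\le(\alpha-1)p/2$. If $d^\alpha/p\le K_m(\alpha)$, it is strictly quasi-convex on $\R^m$ for all $q\ge0$. If $d^\alpha/p>K_m(\alpha)$, there is a $q>0$ for which it is not quasi-convex on $\R^m$.
\end{Lemma}
\begin{IEEEproof}
If strict quasi-convexity fails, then the maximum of $F$ over some segment is attained at an interior point. By Lemma~\ref{lem:type}, this point has a type $\by$ with $E(\by)\le0$ and $J(\by)\le d^\alpha/p$. This is impossible if $d^\alpha/p<K_m(\alpha)$. It is also impossible if the segment lies in the ball: an interior point of such a segment has $y_1>1+2/(\alpha-1)$, and then $E(\by)\ge(\alpha-1)(y_1+1)-2\alpha>0$.

Suppose $d^\alpha/p=K_m(\alpha)$. Approaching $p$ from above shows that $F$ is quasi-convex. We claim that $F$ is not constant on any segment. Removing $\bs$ and $\bt$ from a line leaves at most three open intervals, and $F$ is real analytic on each. It is unbounded on the unbounded ones. It is not constant between $\bs$ and $\bt$, since its derivative at $\bs$ toward $\bt$ is $-\alpha pd^{\alpha-1}$. The claim follows by analyticity.

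Now suppose $F(\br)\ge\max(F(\br_0),F(\br_1))$ for an $\br$ strictly between $\br_0$ and $\br_1$. Quasi-convexity gives $F\le F(\br)$ on this segment. By the claim, there are points on both sides of $\br$ with $F<F(\br)$, which contradicts quasi-convexity. Hence $F$ is strictly quasi-convex.

Finally, suppose $d^\alpha/p>K_m(\alpha)$. Lemma~\ref{lem:strict} and Lemma~\ref{lem:type}, Parts~2 and~3, give a $q>0$ and a pair $(\br,\be)$ with $\dot F=0$ and $\ddot F<0$. Then $F$ is not quasi-convex.
\end{IEEEproof}

\subsection{Values of the Thresholds}\label{app:K}

\begin{Lemma}\label{lem:K}
For $\alpha\ge2$ and $m\ge1$ we have
\begin{align}
\alpha^2\le L(\alpha):=2^\alpha(\alpha-1)^{1-\alpha/2}\Big(\frac{\alpha+1}{3}\Big)^{(\alpha+1)/2}\le K_m(\alpha)\le K_1(\alpha)=2^\alpha(\alpha-1).
\end{align}
Furthermore, $K_1^*(2)=(107+51\sqrt{17})/64$.
\end{Lemma}
\begin{IEEEproof}
Let $k=\alpha-1$ and $\omega=k(y_1-1)>0$. We use the elementary bound
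\begin{align}
\omega(c-\omega)^\alpha\le\alpha^\alpha\Big(\frac{c}{\alpha+1}\Big)^{\alpha+1},\qquad 0\le\omega\le c\label{eq:amgm}
\end{align}
whose left-hand side is largest at $\omega=c/(\alpha+1)$.

Consider first $m=1$. The constraint $E\le0$ is $ky_2\le\alpha+1-\omega$, so $1+y_1/y_2\ge2\alpha/(\alpha+1-\omega)$. By \eqref{eq:amgm},
\begin{align*}
J\ge\frac{k(2\alpha)^\alpha}{\omega(\alpha+1-\omega)^\alpha}\ge2^\alpha k
\end{align*}
with equality at the feasible point $y_1=y_2=\alpha/k$. This gives $K_1(\alpha)$. We have $K_m(\alpha)\le K_1(\alpha)$ because $\set{Y}_1\subseteq\set{Y}_m$.

For general $m$, the conditions $E\le0$ and $y_2\ge1$ give
\begin{align*}
y_2(1+\tau_2^2)\le2\alpha-ky_1-(\alpha-2)y_2\le3-\omega.
\end{align*}
Since $(y_1+y_2)^2\ge4y_1y_2$, the bracket in \eqref{eq:J} is at least $4y_1/(3-\omega)$. The weighted arithmetic-geometric mean inequality gives $y_1=(k+\omega)/k\ge(\alpha/k)\,\omega^{1/\alpha}$. Hence, by \eqref{eq:amgm},
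\begin{align*}
J\ge k\Big(\frac{4\alpha}{k}\Big)^{\alpha/2}\big[\omega(3-\omega)^\alpha\big]^{-1/2}\ge L(\alpha).
\end{align*}
To compare $L(\alpha)$ with $\alpha^2$, note that $L(2)=4$ and
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}\alpha}\ln\frac{L(\alpha)}{\alpha^2}
&=\frac12\ln\frac43+\frac12\ln\frac{\alpha+1}{\alpha-1}+\frac{1}{2(\alpha-1)}-\frac2\alpha\\
&\ge\frac12\ln\frac43-\frac{\alpha-2}{2\alpha(\alpha-1)}\ \ge\ \frac12\ln\frac43-\frac18\ >\ 0.
\end{align*}
Here we used $\frac12\ln\frac{\alpha+1}{\alpha-1}\ge\frac1\alpha$ and $\alpha(\alpha-1)\ge4(\alpha-2)$.

Finally, let $m=1$, $\alpha=2$, and $y=y_2$. The constraint $E^*\le0$ is $y_1\le3+y-y^2$, which requires $1\le y<2$. The function $J=(y_1+y)^2/((y_1-1)y^2)$ is decreasing in $y_1$ for $1<y_1\le y+2$, and $3+y-y^2\le y+2$. We may thus take $y_1=3+y-y^2$, which gives
\begin{align*}
J=\frac{(3-y)^2(1+y)}{(2-y)y^2},\qquad
\frac{\mathrm{d}\ln J}{\mathrm{d}y}=\frac{3(y^2+y-4)}{y(3-y)(1+y)(2-y)}.
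\end{align*}
The minimum is at $y=(\sqrt{17}-1)/2$, where $J=(107+51\sqrt{17})/64$.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{CEG}
T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, pp.~572--584, 1979.

\bibitem{KGG}
G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~3037--3063, 2005.

\bibitem{CSCK}
A.~Chattopadhyay, A.~Sinha, M.~Coupechoux, and A.~Kumar, ``Optimal capacity relay node placement in a multi-hop wireless network on a line,'' arXiv:1204.4323, 2012.

\bibitem{ABC}
V.~Aggarwal, A.~Bennatan, and A.~R. Calderbank, ``On maximizing coverage in Gaussian relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~2518--2536, 2009.

\bibitem{TFM}
M.~Thakur, N.~Fawaz, and M.~M\'edard, ``Optimal relay location and power allocation for low SNR broadcast relay channels,'' in \emph{Proc. IEEE INFOCOM}, 2011, pp.~2822--2830.

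\bibitem{TK}
M.~Thakur and G.~Kramer, ``Quasi-concavity for Gaussian multicast relay channels,'' \emph{Entropy}, vol.~21, no.~2, article~109, 2019. Numbering follows arXiv:1506.02703.

\bibitem{EGN}
A.~El Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139, 2021.

\bibitem{MPT}
T.~Micu, C.~Pintea, and G.~C. \c{T}urca\c{s}, ``High-level convexity for products of squared Euclidean distance functions,'' arXiv:2606.00316, 2026.

\end{thebibliography}

\end{document}
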